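\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\bs}[1]{{\boldsymbol{#1}}}
\newcommand{\X}{\bs X}\newcommand{\Y}{\bs Y}\newcommand{\W}{\bs W}
\newcommand{\A}{\bs A}\newcommand{\Z}{\bs Z}\newcommand{\w}{\bs w}
\newcommand{\dd}{\bs d}\newcommand{\ba}{\bs a}\newcommand{\bxi}{\bs\xi}
\newcommand{\bphi}{\bs\phi}\newcommand{\bsig}{\bs\sigma}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\Ot}{\tilde O}\newcommand{\cP}{\mathcal P}\newcommand{\ii}{\mathrm i}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{-- #1}\par\nopagebreak\smallskip\noindent}

\begin{document}
\title{\textbf{Net-Trim at Depth: Sharp Sample Complexity for the Convex Pruning of Hidden Layers}}
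\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Net-Trim prunes a ReLU network by solving an $\ell_1$ program at each layer. Its original guarantee recovers a first-layer neuron with $s$ nonzero weights out of $N$ from about $11s\log N$ Gaussian samples. The known extension to later layers has a distribution-dependent prefactor, which for rectified inputs can exceed $N$. We determine the sharp sample complexity of the hidden layers in networks with random wiring and standardized Gaussian weights. For a sparse neuron with a bounded offset and no dominant weight, we give an explicit threshold above which recovery succeeds and below which it fails. The threshold is the same at every depth up to any fixed power of $N$, and differs from that of the first layer. As a consequence, for $s$ between a fixed power of $\log N$ and $N^{1-\theta}$, the threshold for recovering an entire network of fan-in $s$ is $(4+\frac{16}{\pi(\pi-2)})s\log(N/s)\approx8.46\,s\log(N/s)$ samples.
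\end{abstract}

\section{Introduction}

Deep networks often carry far more connections than their responses require. Net-Trim, proposed by Aghasi, Abdi, Nguyen and Romberg \cite{nettrim}, removes the surplus by seeking the weights of least $\ell_1$ norm that reproduce each layer's recorded responses. With zero tolerance the problem splits over the neurons. If a neuron receives the columns of $\X\in\R^{N\times P}$ and returns $\bs y=\max(\X^\top\w^*,0)$, the program is
\begin{equation}\label{prog}
\min_{\w}\ \|\w\|_1\quad s.t.\quad \X_{:,\Omega}^\top\w=\bs y_\Omega,\quad \X_{:,\Omega^c}^\top\w\preceq\bs0,\qquad \Omega=\{p:y_p>0\}.
\end{equation}
We say that $\w^*$ is \emph{recovered} if it is the unique minimizer.

The main theorem of \cite{nettrim} states that, for a standard Gaussian $\X$, an $s$-sparse $\w^*$ is recovered from $P=(11s+7)\mu\log N$ samples with probability at least $1-N^{1-\mu}$. This describes the first layer, and the later layers are left open there. The inputs of those layers are nonnegative, so they share a large common mean. Their coordinates are also dependent, and the dependence is handed on from layer to layer.

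In this paper we solve the problem for a model of deep random networks in which every layer may be sparse. We find the leading constant of the sample complexity, prove a matching lower bound, and show that neither changes with the depth.

\subsection{Previous Work}

The closest result is due to Aghasi, Abdi and Romberg \cite{fast}. They observe that hidden activations remain subgaussian, and obtain a bound proportional to $s\log(N/s)$ at any layer. The prefactor depends on the virtual input $\bs\upsilon=\bs x\,1\{\bs x^\top\w^*>0\}$. It is a power of the ratio between the squared subgaussian norm of $\bs\upsilon-\E\bs\upsilon$ and the smallest eigenvalue of its covariance. For rectified inputs this ratio need not be bounded. Take $\bs x$ with independent rectified Gaussian entries, and a neuron that fires half of the time. Then $\bs1^\top\bs\upsilon/\sqrt N$ is zero half of the time and typically of order $\sqrt N$ otherwise, while each entry of $\bs\upsilon$ has variance below one. The ratio is thus at least of order $N$, and the bound does not reach the regime $P\ll N$.

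Other recovery guarantees for sparse or planted ReLU models \cite{solt,oymak,wang,fkp} concern shallow networks fed directly with random data. For linear Gaussian measurements the phase transition of $\ell_1$ minimization is known \cite{dt,crpw,almt}, and Wainwright \cite{wain} studies the effect of a non-identity covariance.

Our model uses weight standardization \cite{qiao,brock}. The fact that normalization can decorrelate the representations of different inputs is known, for example for linear networks of finite width \cite{djb} and for nonlinear networks in the mean-field limit \cite{jdb}. Theorem \ref{thprop} is a version of this phenomenon for sparse layers of finite width. We also borrow inexact dual certificates \cite{gross,cp}, Maurey's empirical method \cite{maurey}, the use of a Euclidean ball inside the convex hull of the columns \cite{woj}, and the classical device of Riesz products.

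\subsection{Summary of the Technical Contributions}

For the first layer, a short symmetry argument gives the exact recovery probability (Theorem \ref{thfirst}). The transition occurs at no more than $4s\log(N/s)+O(s)$ samples.

Our main result, Theorem \ref{thmain}, treats the hidden layers. When the weights of the neuron sum to zero, its threshold is
\[
4\left(s+\frac{2}{\pi-2}\,\frac{\|\w^*\|_1^2}{\|\w^*\|_2^2}\right)\log\frac Ns .
\]
In contrast with the first layer, the magnitudes of the weights matter. Corollary \ref{cornet} then gives the threshold $8.46\ldots\, s\log(N/s)$ for all neurons of all layers at once. This is less than what \cite{nettrim} requires for one neuron of the first layer.

\subsection{Notations and Organization of the Paper}

Section \ref{secmodel} presents the model, and Section \ref{secprop} describes what its layers preserve. The recovery results are in Section \ref{secrec}. Section \ref{secdisc} discusses their scope, and Section \ref{secproof} contains the proofs.

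We write $z^+=\max(z,0)$ and $\Lambda=\log N$, and $\|\cdot\|_{\psi_2}$ is the subgaussian norm. Limits are taken as $N\to\infty$. Constants $C,c>0$ may depend on the fixed parameters $\theta,D,\epsilon$ below, but not on the dimensions, the layer or $\w^*$. We set $\eta=\Lambda^{-C_*}$ for a large absolute constant $C_*$. The symbol $\Ot(a)$ denotes a quantity of magnitude at most $C\Lambda^{C'}a$, where $C'$ is absolute and independent of $C_*$. We choose $C_*$ last, so that each of the finitely many terms $\Ot(\eta^{1/4})$ in the proofs tends to zero. A probability is \emph{negligible} if it decays faster than every power of $N$. The complementary event then holds \emph{with overwhelming probability} (w.o.p.).

\section{Feed Forward Network Model}\label{secmodel}

The input $\Y^{(0)}\in\R^{N\times P}$ has independent standard normal entries, and
\[
\Y^{(\ell)}=\big(\W_\ell^\top\Y^{(\ell-1)}\big)^+,\qquad \W_\ell\in\R^{N\times N}.
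\]

\begin{definition}
The network is a standardized random network with fan-in $k$ if the columns of $\W_1,\W_2,\ldots$ are independent of the input and are independent copies of $\sum_{i=1}^k\omega_i\bs e_{J_i}$. Here $J_1,\ldots,J_k$ are independent and uniform on $\{1,\ldots,N\}$. Independently, $\bs\omega$ is uniform on the unit sphere of the hyperplane $\{\bs\omega\in\R^k:\sum_i\omega_i=0\}$.
\end{definition}

Thus each neuron draws $k$ parents and $k$ Gaussian weights, then centers and normalizes the weights. Since the weights sum to zero, adding a common number to all activations of a sample does not affect the next layer. Multiplying them by a positive number only rescales the later responses to that sample, and leaves the feasible set of \eqref{prog} unchanged.

\section{Propagating the Samples Through the Network}\label{secprop}

Fix $\theta\in(0,1)$ and $D\ge1$. In this section we assume
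\begin{equation}\label{standing}
\eta^{-2}\le s\le N^{1-\theta},\qquad s\le k\le N,\qquad P\le Cs\Lambda .
\end{equation}
In particular $s^{-1/2}\le\eta$ and $1/N\le\eta/s$ for large $N$.

It is convenient to generate the input in two stages. We first draw a \emph{pool} of $n=\lceil N^{D+3}\rceil$ Gaussian inputs. We then draw the samples $x_1,\ldots,x_P$ independently and uniformly from the pool. They are distinct except with probability $N^{-D-1}$, and given that they are distinct they have the required law. For a function $f$ on the pool, put
\[
\av f=\frac1n\sum_xf(x),\qquad \av f_P=\frac1P\sum_pf(x_p),\qquad f_\cP=(f(x_p))_{p\le P}\in\R^P .
\]
A kernel $G(x,x')$ acts by $(Gf)(x)=\av{G(x,\cdot)f}$, and $\|G\|$ is its operator norm for the inner product $\av{ff'}$.

For a given layer, let $h_1(x),\ldots,h_N(x)$ be its activations at $x$, shifted and scaled so that $\sum_jh_j(x)=0$ and $\sum_jh_j(x)^2=N$. Let $G(x,x')=\frac1N\sum_jh_j(x)h_j(x')$.

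\begin{definition}
The layer is regular if, for all $x\ne x'$ and all $i,j$:
\begin{itemize}
\item[(R1)] $|h_j(x)|\le\Lambda$ and $\frac1N\sum_jh_j(x)^4\le6$;
\item[(R2)] $|\frac1N\sum_jh_j(x)^2h_j(x')^2-1|$ and $|\av{h_ih_j}-\delta_{ij}|$ are at most $\Lambda^{c_1}s^{-1/2}$;
\item[(R3)] $|G(x,x')|\le\Lambda^{c_2}\sqrt{\eta/s}$;
\item[(R4)] $\|G\|\le\Lambda^{c_3}\eta/s$.
\end{itemize}
\end{definition}

The absolute constants $c_1,c_2,c_3$ are fixed in the proof of Theorem \ref{thprop}, before $C_*$. A neuron of the next layer computes $z(x)^+$, where $z=\sum_i\omega_ih_{J_i}$, up to a positive factor depending on $x$ and shared by that layer. Set
\[
\kappa=(\pi-1)^{-1/2},\qquad \rho=\frac{\pi}{2(\pi-1)}<0.74 .
\]

\begin{proposition}\label{propneuron}
Fix a regular layer. There is an event for $(J,\bs\omega)$, of probability at least $1-N^{-2D-10}$, such that the following holds for the law conditioned on that event. Define
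\[
m(x)=\E z(x)^+,\qquad \phi(x)=\kappa\Big(\frac{z(x)^+}{m(x)}-1\Big),\qquad K(x,x')=\E\phi(x)\phi(x').
\]
\begin{itemize}
\item[(F1)] $\E\phi(x)=0$, $|\phi(x)|\le\Lambda/2$ and $\E\phi(x)^4\le5.5$. Each of $2\pi m(x)^2$, $\E\phi(x)^2$ and $\E\phi(x)^2\phi(x')^2$, for $x\ne x'$, equals $1+\Ot(s^{-1/2})$.
\item[(F2)] If every $f_x$ is $L$-Lipschitz on $[-\Lambda,\Lambda]$, then $Y=\av{f_x(\phi(x))}$ obeys $\|Y-\E Y\|_{\psi_2}\le CL/\sqrt s$.
\item[(F3)] For $x\ne x'$,
\[
K(x,x')=\frac{\rho\,G(x,x')}{2\pi m(x)m(x')}+O\big(G(x,x')^2\big)+\Ot(\Lambda^{c_1}s^{-3/2}).
\]
\item[(F4)] There is $B=\Ot(1)$ such that, w.o.p.\ over the samples, the probability over $\phi$ that $|\bxi^\top\phi_\cP|>B$ is negligible, uniformly in unit vectors $\bxi\in\R^P$.
\end{itemize}
The exponents hidden in $\Ot$ here do not depend on $c_1,c_2,c_3$.
\end{proposition}

From now on, neurons that follow a regular layer are drawn from this conditioned law. Over $N^D$ layers, this changes any probability by at most $N^{-D-9}$. The factor $\rho<1$ in (F3) prevents errors from accumulating with the depth.

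\begin{theorem}\label{thprop}
Under this convention, all layers $0\le\ell\le N^D$ are regular w.o.p. Over a regular layer, the total error in (F3) and the norm $\|K\|$ are both $\Ot(\eta/s)$.
\end{theorem}

\section{Convex Analysis and Model Learning}\label{secrec}

We begin with the setting of \cite{nettrim}. Let $\delta^*$ be the statistical dimension \cite{almt} of the descent cone of $\|\cdot\|_1$ at $\w^*$. If $\|\w^*\|_0=s$, then $s-1\le\delta^*\le2s\log(N/s)+O(s)$; see \cite{crpw,almt}.

\begin{theorem}\label{thfirst}
Let $\w^*\ne\bs0$ and let $\X$ be standard Gaussian. Let $p_m$ be the probability that $\ell_1$ minimization recovers $\w^*$ from $m$ linear Gaussian measurements. Then \eqref{prog} recovers $\w^*$ with probability exactly
\[
2^{-P}\sum_{m=0}^P\binom Pmp_m .
\]
For fixed $\epsilon\in(0,1)$, this is at least $1-Ce^{-c\delta^*}$ if $P\ge(2+\epsilon)\delta^*$, and at most $Ce^{-c\delta^*}$ if $P\le(2-\epsilon)\delta^*$.
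\end{theorem}

For a hidden layer, normalize $\|\w^*\|_2=1$, let $g$ be standard normal, and define
\[
b=\kappa\sum_jw^*_j,\qquad \alpha=\PP\{g>-b\},\qquad v=\operatorname{Var}(g\mid g>-b),
\]
\begin{equation}\label{threshold}
P_*=\frac2\alpha\Big(s+\frac{1-v}{v}\,\|\w^*\|_1^2\Big)\log\frac Ns .
\end{equation}

\begin{theorem}\label{thmain}
There is an absolute constant $C_*$ with the following property. Fix $\theta,\epsilon\in(0,1)$ and $D\ge1$. Let $\w^*$ be any fixed unit vector with
\[
\|\w^*\|_0=s\le N^{1-\theta},\qquad \|\w^*\|_\infty\le(\log N)^{-C_*},\qquad |b|\le D .
\]
Let $\X=\Y^{(\ell)}$ for some $1\le\ell\le N^D$, in a standardized random network with fan-in $k\in[s,N]$.
\begin{itemize}
\item[(a)] If $P\ge(1+\epsilon)P_*$ and $N\ge N_0(\theta,\epsilon,D)$, then \eqref{prog} recovers $\w^*$ with probability at least $1-N^{-D}$.
\item[(b)] If $P\le(1-\epsilon)P_*$, then with probability $1-o(1)$ the vector $\w^*$ is not a minimizer of \eqref{prog}.
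\end{itemize}
\end{theorem}

Formula \eqref{threshold} has a simple interpretation. The neuron fires on a fraction $\alpha$ of the samples. Because its inputs share a common mean, it is their covariance on these samples that matters, rather than their second moment. This covariance behaves like $\bs C=\bs I-(1-v)\w^*\w^{*\top}$, and the bracket in \eqref{threshold} is $\operatorname{sign}(\w^*)^\top\bs C^{-1}\operatorname{sign}(\w^*)$.

The preceding layers may be as sparse as the neuron being recovered. The theorem can therefore be applied throughout a single network.

\begin{corollary}\label{cornet}
Consider a standardized random network with $2\le L\le N^D$ layers and fan-in $s$, where $(\log N)^{2C_*+3}\le s\le N^{1-\theta}$. Let
\[
P_{\rm net}=\Big(4+\frac{16}{\pi(\pi-2)}\Big)s\log\frac Ns .
\]
If $P\ge(1+\epsilon)P_{\rm net}$ and $N$ is large, Net-Trim with zero tolerance recovers all of $\W_1,\ldots,\W_L$ with probability at least $1-N^{-D}$. If $P\le(1-\epsilon)P_{\rm net}$, it does so with probability $o(1)$.
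\end{corollary}

\section{Discussion and Conclusion}\label{secdisc}

In this model, passing from the first layer to the second changes the sample complexity by an explicit constant factor. Further depth costs nothing to leading order.

Some restriction on dominant weights is unavoidable once the inputs are rectified. Take independent inputs $g_j^+$ and $\w^*=\bs e_1-M\bs e_2$. With probability at least $1-P/M$, no sample has $g_1\ge Mg_2>0$. In that case $M$ can be reduced slightly without changing any response, so recovery fails. No sample bound in terms of $s$ and $N$ alone can therefore cover every $\w^*$ for these inputs.

Theorem \ref{thmain} is asymptotic, and we have not optimized $C_*$. It also requires the preceding layers to be random, whereas the bound of \cite{fast} allows fixed preceding layers. We do not prove a threshold for trained preceding layers, or for $s$ proportional to $N$.

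\section{Appendix: Proofs of the Main Results}\label{secproof}

We use the inequalities of Hoeffding and Bernstein, concentration on the sphere, and symmetrization and contraction in their textbook forms \cite{blm}. We also use three published inequalities.

\begin{itemize}
\item \emph{Matrix Chernoff} \cite{tropp12}. Let $\bs M$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$. With probability at least $1-e^{-y}$, $\|\bs M\|\le1.05\|\E\bs M\|+CR(y+\log d)$.
\item \emph{Random submatrices} \cite{tropp08}. Let $\bs H\in\R^{N\times N}$ be symmetric with zero diagonal, and let $I$ contain each index independently with probability $p$. For $q\ge2\log N$,
\begin{equation}\label{tropp}
(\E\|\bs H_{I,I}\|^q)^{1/q}\le C\Big(q\max_{i,j}|H_{ij}|+\sqrt{pq}\,\max_j\|\bs H\bs e_j\|_2+p\|\bs H\|\Big).
\end{equation}
\item \emph{Talagrand--Bousquet} \cite{bousquet}. Let $S=\sup_f\sum_pf(x_p)$, for i.i.d.\ $x_p$ and a separable class of centered functions with $|f|\le R_0$ and $P\operatorname{Var}f\le V_0$. With probability at least $1-e^{-y}$,
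\begin{equation}\label{bousquet}
S\le\E S+\sqrt{2y(V_0+2R_0\E S)}+R_0y/3 .
\end{equation}
\end{itemize}

\subsection{Proof of Proposition \ref{propneuron}}

\step{Step 1. The conditioning event:}
Let $\Sigma(x,x')$ be the unbiased sample covariance of the $k$ pairs $(h_{J_i}(x),h_{J_i}(x'))$, so that $\E\Sigma=G$. Put $\Sigma_0(x,x')=\frac1k\sum_ih_{J_i}(x)h_{J_i}(x')$ and $r(x)=\Sigma(x,x)^{1/2}$. By (R1) and Hoeffding's inequality, w.o.p.\ for all $x,x'$,
\begin{equation}\label{goodJ1}
\Sigma_0-G=\Ot(k^{-1/2}),\qquad \Sigma-\Sigma_0=\Ot(k^{-1}).
\end{equation}
We claim that, except with probability $N^{-2D-11}$,
\begin{equation}\label{goodJ2}
\Big\|\sum_{i=1}^kh_{J_i}\otimes h_{J_i}\Big\|\le Ck/s .
\end{equation}

Split the draws into at most $2k/s$ blocks of size at most $s$. In a block, some index occurs $M$ times with probability at most $N(s/N)^M\le N^{1-\theta M}$. We may thus assume that all multiplicities are bounded by a constant. The distinct indices of a block can be coupled to lie, w.o.p., in a random set $I$ as in \eqref{tropp}, with $p=2s/N$.

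The Gram matrix $(\av{h_ih_j})$ has norm $N\|G\|$ and diagonal entries at most $2$. Its columns therefore have squared norm at most $2N\|G\|$. Apply \eqref{tropp} to its off-diagonal part, with $q=\Lambda^2$. By (R2) and (R4), the right side is $o(1)$. Markov's inequality shows that the Gram matrix on $I$ has norm at most $3$ w.o.p. Summing over the blocks gives \eqref{goodJ2}.

Call $J$ \emph{good} if \eqref{goodJ1} and \eqref{goodJ2} hold. For good $J$, spherical concentration gives $\max_x|z(x)|\le\Lambda/10$ w.o.p. We condition on $J$ being good and on this bound. Since $|z|\le\sqrt k\Lambda$ always, conditioning changes moments of order at most four by $O(N^{-5})$. We may therefore compute these moments without conditioning.

\step{Step 2. Moments:}
Write $\bs\omega=\bs g/\|\bs g\|_2$, with $\bs g$ standard Gaussian in the hyperplane. Given $J$, the process $z$ is $\sqrt{k-1}/\|\bs g\|_2$ times a Gaussian process with covariance $\Sigma$. Let $x\ne x'$. For large $C_*$, (R3) gives $|G(x,x')|\le s^{-1/2}$. Hence, for good $J$, the pair $(z(x),z(x'))$ is within $\Ot(s^{-1/2})$ in $L^4$ of two independent standard normals. The variable $\kappa(\sqrt{2\pi}g^+-1)$ has mean $0$, variance $1$ and fourth moment $(6\pi^2-10\pi-3)/(\pi-1)^2<5.41$. This proves (F1).

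Write $r=r(x)$, $r'=r(x')$ and $u=\Sigma(x,x')/(rr')$. The arc-cosine formula \cite{chosaul} and the expansion of $\E\|\bs g\|_2$ give
\begin{align*}
\E[z(x)^+z(x')^+\mid J]&=\frac{rr'}{2\pi}\big(\sqrt{1-u^2}+u(\pi-\arccos u)\big)=rr'\Big(\frac1{2\pi}+\frac u4+\frac{u^2}{4\pi}+O(u^4)\Big),\\
\E[z(x)^+\mid J]&=\frac r{\sqrt{2\pi}}\Big(1+\frac1{4k}+O(k^{-2})\Big).
\end{align*}
With \eqref{goodJ1}, and with $G$ and $\Sigma_0$ evaluated at $(x,x')$, we obtain
\[
\operatorname{Cov}(z(x)^+,z(x')^+)=\frac G4+\frac{\operatorname{Cov}(r,r')}{2\pi}+\frac{\E\Sigma_0^2-1/k}{4\pi}+\Ot(s^{-3/2}).
\]
Let $\Delta=\frac1N\sum_jh_j(x)^2h_j(x')^2-1$. Then $\E\Sigma_0^2-1/k=(1-1/k)G^2+\Delta/k$. For good $J$ we have $r-1=\frac12(\Sigma_0(x,x)-1)+\Ot(1/k)$, so $\operatorname{Cov}(r,r')=\Delta/(4k)+\Ot(k^{-3/2})$. Bound $\Delta$ by (R2) and multiply by $\kappa^2/(m(x)m(x'))$. Since $\kappa^2/4=\rho/(2\pi)$, this gives (F3).

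\step{Step 3. Concentration:}
Extend each $f_x$ to an $L$-Lipschitz function on $\R$. For good $J$, \eqref{goodJ2} shows that $Y$ is $CL\sqrt{k/s}$-Lipschitz in $\bs\omega$. Its deviation from its mean over the sphere therefore has $\psi_2$ norm at most $CL/\sqrt s$.

That mean has the form $\av{\bar f_x(r(x))}$, with $CL$-Lipschitz functions $\bar f_x$ not depending on $J$. It differs from the constant $\av{\bar f_x(1)}$ by at most $CL\av{|r-1|}$. By (R1) and Bernstein's inequality,
\[
\PP\{|\Sigma_0(x,x)-1|>y\}\le2e^{-cky^2}\qquad(0\le y\le\Lambda^{-2}).
\]
Larger deviations do not occur for good $J$. As $|r-1|\le|r^2-1|$, we get $\|r(x)-1\|_{\psi_2}\le C/\sqrt k$ given that $J$ is good. The triangle inequality gives the same bound for $\av{|r-1|}$. Conditioning on an event of probability at least $1/2$, and recentering, cost only constant factors. This proves (F2).

For good $J$, the $P\times k$ matrix $(h_{J_i}(x_p))$ has independent rows of squared norm at most $k\Lambda^2$. Their second moment matrix has norm at most $Ck/s$. By matrix Chernoff, the matrix has norm $\Ot(\sqrt k)$ w.o.p. By Fubini's theorem and Markov's inequality, w.o.p.\ over the samples this bound fails only for a negligible set of good $J$. For the other good $J$, the function $\bxi^\top\phi_\cP$ is $\Ot(\sqrt k)$-Lipschitz in $\bs\omega$. Its mean over the sphere is $\Ot(\|\bxi\|_1s^{-1/2})=\Ot(1)$, by Step 2. Spherical concentration proves (F4).\qed

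\subsection{Proof of Theorem \ref{thprop}}

At the input layer all entries are at most $\Lambda/2$ in magnitude w.o.p., and Hoeffding's inequality gives (R1)--(R3). The $N\times n$ pool matrix has norm at most $3\sqrt n$ w.o.p., so $\|G\|\le C/N$ and (R4) holds.

Suppose a layer is regular. The next layer is described by independent copies $\phi_1,\ldots,\phi_N$ of $\phi$. By (F1) and (F2), conditioning on $\phi_i$ when $i\ne j$, w.o.p.
\begin{equation}\label{gram}
\av{\phi_j}=\Ot(s^{-1/2}),\qquad \av{\phi_i\phi_j}=\delta_{ij}+\Ot(s^{-1/2}).
\end{equation}
By Hoeffding's inequality, w.o.p.\ the average over $j$ of every monomial of degree at most four in $\phi_j(x),\phi_j(x')$ is within $\Ot(N^{-1/2})$ of its mean. The new standardized activations are thus
\[
h'_j(x)=\big(1+\Ot(s^{-1/2})\big)\big(\phi_j(x)-\bar\phi(x)\big),\qquad \bar\phi=\tfrac1N\textstyle\sum_j\phi_j=\Ot(N^{-1/2}),
\]
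where the first factor depends only on $x$. This gives (R1), and (R2) with an absolute exponent, which fixes $c_1$.

By (F3), the new kernel satisfies
\[
|G'(x,x')|\le0.8\,|G(x,x')|+\Ot\big(\Lambda^{c_1}\sqrt{\eta/s}\big)\qquad(x\ne x').
\]
For $c_2$ large enough, this preserves (R3) and the total error in (F3) is $O(\Lambda^{2c_2}\eta/s)$. A kernel's operator norm is at most its largest off-diagonal magnitude plus $1/n$ times its largest diagonal magnitude. Hence $\|K\|\le0.74\|G\|+C\Lambda^{2c_2}\eta/s$.

Finally, $\sum_j(\phi_j-\bar\phi)\otimes(\phi_j-\bar\phi)\preceq\sum_j\phi_j\otimes\phi_j$. Matrix Chernoff gives, w.o.p.,
\[
\|G'\|\le(1.05+o(1))\|K\|+C\Lambda^4/N\le0.8\,\|G\|+C\Lambda^{2c_2}\eta/s .
\]
So (R4) is preserved with $c_3=2c_2+1$. No constant depends on the layer, and a union bound over the layers finishes the proof.\qed

\subsection{Proof of Theorem \ref{thfirst}}

Almost surely the inequalities in \eqref{prog} are strict at $\w^*$. By convexity, deleting them does not affect whether $\w^*$ is the unique minimizer. Recovery therefore depends only on the null space of $\X_{:,\Omega}^\top$.

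The size of $\Omega$ is binomial with parameters $P$ and $1/2$. Given $\Omega$, the columns of $\X_{:,\Omega}$ are independent Gaussians conditioned to lie in a half-space. Multiplying them by independent random signs makes them standard Gaussian and preserves the null space. This proves the formula.

By \cite{almt}, both $1-p_m$ for $m\ge\delta^*+y$ and $p_m$ for $m\le\delta^*-y$ are at most $4\exp(-y^2/(8\delta^*+8y))$. Take $y=\epsilon\delta^*/4$ and apply Hoeffding's inequality to $|\Omega|$.\qed

\subsection{Proof of Theorem \ref{thmain}}

Adding samples preserves both optimality and unique optimality of $\w^*$. We may thus take $P=\lceil(1+\epsilon)P_*\rceil$ in (a) and $P=\lfloor(1-\epsilon)P_*\rfloor$ in (b), so that $cs\Lambda\le P\le Cs\Lambda$. Write $\w=\w^*$, $\Gamma=\operatorname{supp}\w$ and $\bsig=\operatorname{sign}(\w)$, with $\sigma_j=0$ off $\Gamma$. Since $\|\w\|_\infty\le\eta$, we have $\sqrt s\ge\|\w\|_1\ge1/\eta$, and \eqref{standing} holds.

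By Theorem \ref{thprop}, we may fix the pool and a regular layer $\ell-1$. Layer $\ell$ is then described by independent functions $\bphi=(\phi_1,\ldots,\phi_N)$. After rescaling the samples, $\X^\top$ becomes the matrix
\[
A_{pj}=\phi_j(x_p)+\kappa .
\]
With $U=\w^\top\bphi$, we have $(\A\w)_p=U(x_p)+b$. We use two lemmas, which are proved at the end of this subsection.

\begin{lemma}\label{lemconc}
Let $Y=\av{H_x(\bphi(x))}$, where $H_x:[-\Lambda,\Lambda]^N\to\R$.
\begin{itemize}
\item[(i)] If each $H_x$ is $L_j$-Lipschitz in its $j$-th variable, then $\|Y-\E Y\|_{\psi_2}^2\le C\sum_jL_j^2/s$.
\item[(ii)] Let $\ba_j\in\R^2$ satisfy $\sum_j|\ba_j|^2\le C$ and $\max_j|\ba_j|\le C\eta$. Suppose $H_x(\bs y)=F_x(\sum_jy_j\ba_j)$, where the first and second derivatives of $F_x$ are bounded by $1$. For every fixed $M$, with a constant factor depending on $M$,
\[
\E e^{\lambda\sqrt s(Y-\E Y)}\le\exp\big(\lambda^2\Ot(\sqrt\eta)\big)\qquad\text{if }|\lambda|\max_j|\ba_j|\le M .
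\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lemgauss}
Let $\ba_j$ be as above, and let $F:\R^2\to\R$ and its derivatives up to order four be $\Ot(1)$. Put $f=F(\sum_j\phi_j\ba_j)$. Put also $\bs\gamma=\sum_jg_j\ba_j$, with independent standard normal $g_j$, and $\bar F=\E F(\bs\gamma)$. Then w.o.p., for every $j$,
\begin{gather*}
\av f=\bar F+\Ot(\eta),\qquad \av{f\phi_j^2}=\bar F+\Ot(\eta),\\
\av{(f-\bar F)\phi_j}=\E[F(\bs\gamma)g_j]+\Ot(\eta^{1/4})\big(s^{-1/2}+|\ba_j|\big).
\end{gather*}
\end{lemma}

Both parts of the theorem rest on one Gaussian calculation. For $\chi:\R\to[0,1]$, let $\alpha_\chi=\E\chi(g)$. Let $\mu_\chi$ and $v_\chi$ be the mean and variance of the normal law reweighted by $\chi/\alpha_\chi$. With $\nu=\|\w\|_1/\sqrt s$, define
\begin{equation}\label{defu}
\bs u=\frac{\bsig}{\sqrt s}+\Big(\frac1{v_\chi}-1\Big)\nu\w,\quad V=\bs u^\top\bphi,\quad t=\frac{\nu\mu_\chi}{v_\chi},\quad \tau_\chi=1+\Big(\frac1{v_\chi}-1\Big)\nu^2 .
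\end{equation}
Then $V-t=\frac\nu{v_\chi}(U-\mu_\chi)+(\bsig/\sqrt s-\nu\w)^\top\bphi$. The vector $\bsig/\sqrt s-\nu\w$ is orthogonal to $\w$ and has squared norm $1-\nu^2$. Consequently, when $\bphi$ is replaced by a standard Gaussian vector $\bs g$,
\begin{equation}\label{gaussid}
\E[\chi(U)(V-t)]=0,\quad \E[\chi(U)(V-t)\bs g]=\frac{\alpha_\chi\bsig}{\sqrt s},\quad \E[\chi(U)(V-t)^2]=\alpha_\chi\tau_\chi .
\end{equation}
Write $\tau$ for $\tau_\chi$ when $\chi$ is the indicator of $[-b,\infty)$. Then $P_*=2s(\tau/\alpha)\log(N/s)$. Since $|b|\le D$, the numbers $\alpha$, $v$ and $1-v$ are bounded away from zero.

\subsubsection{Proof of Part (a)}

Suppose $\w$ is not recovered. Then there is a unit vector $\dd$ such that
\begin{equation}\label{bad}
(\A\dd)_p=0\ \text{ whenever }U(x_p)>-b,\qquad \bsig^\top\dd+\|\dd_{\Gamma^c}\|_1\le0 .
\end{equation}
An approximate certificate will confine $\dd$ to a small set. We then show that no vector in this set satisfies the equations in \eqref{bad}.

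\step{Step 1. An approximate dual certificate:}
Let $\chi$ be a smooth step from $0$ on $(-\infty,-b]$ to $1$ on $[-b+\delta_0,\infty)$. Choose the constant $\delta_0$ so small that $\tau_\chi/\alpha_\chi\le(1+\epsilon/4)\tau/\alpha$. Let $f$ be $\chi(U)(V-t)/\alpha_\chi$ times a smooth cutoff that equals $1$ for $|V|\le\Lambda$ and $0$ for $|V|\ge2\Lambda$. The cutoff changes \eqref{gaussid} by $O(e^{-c\Lambda^2})$.

Apply Lemma \ref{lemgauss}, with $\ba_j=(w_j,u_j)$, to $f$, $f^2$ and $\chi(U)$. Together with \eqref{gram}, it gives w.o.p., for all $j$,
\begin{gather*}
\av f=\Ot(\eta),\qquad \sqrt s\av{f\phi_j}=\sigma_j+\Ot(\eta^{1/4})(1+\sqrt s|w_j|),\qquad \av{f^2\phi_j^2}\le(1+\epsilon/3)\tau/\alpha,\\
\av{\chi(U)}=\alpha_\chi+o(1),\qquad \av{\chi(U)\phi_j}=\Ot(s^{-1/2}+|w_j|).
\end{gather*}
By Hoeffding's inequality, the sample average of any one function bounded by $\Ot(1)$ is within $\Ot(s^{-1/2})$ of its pool average w.o.p. Define
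\[
\xi_p=\frac{\sqrt s}P\big(f(x_p)-\beta\chi(U(x_p))\big),\qquad \beta=\frac{\av f_P}{\av{\chi(U)}_P}=\Ot(\eta).
\]
This vector is supported on the samples with $U>-b$, and its entries sum to zero. Hence $\bxi^\top\A\dd=0$, and
\begin{equation}\label{cert}
\A^\top\bxi=\bsig+\Z+\bs r,\quad Z_j=\sqrt s\big(\av{f\phi_j}_P-\av{f\phi_j}\big),\quad |r_j|\le\Ot(\eta^{1/4})(1+\sqrt s|w_j|).
\end{equation}

\step{Step 2. Bounding $\Z$:}
Condition on $\bphi$. Since $(1+\epsilon)/(1+\epsilon/3)>1+\epsilon/2$, Bernstein's inequality gives
\[
\PP\{|Z_j|>y\}\le2(s/N)^{(1+\epsilon/2)y^2}\qquad(0\le y\le\Lambda).
\]
Also $Z_j=\Ot(\sqrt s)$ always. Define $y_0<1$ by $(1+\epsilon/2)y_0^2=1+\epsilon/4$, and let $s_0=\lceil s/\Lambda^2\rceil$. Then
\[
\E Z_j^4\le C\Lambda^{-2},\qquad \E\sum_jZ_j^2\,1\{|Z_j|>y_0\}\le C\Lambda^2s(s/N)^{\epsilon/4}=o(s_0).
\]
Let $T=\max_{|I|=s_0}\|\Z_I\|_2$. It follows that the bounds
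\begin{equation}\label{Zbounds}
\|\Z_\Gamma\|_4\le Cs^{1/4}\Lambda^{-1/2},\qquad T\le(y_0+o(1))\sqrt{s_0}
\end{equation}
hold in expectation.

They also hold w.o.p. Each left side is a supremum of $\ba^\top\Z$ over a set of vectors with $\|\ba\|_2\le1$ and $\|\ba\|_1\le R$, where $R=s^{1/4}$ and $R=\sqrt{s_0}$ respectively. By \eqref{gram}, we may use \eqref{bousquet} with $V_0=\Ot(1+R^2s^{-1/2})$, $R_0=\Ot(Rs^{-1/2})$ and $y=\Lambda^2$. The resulting deviation is $\Ot(Rs^{-1/4})=o(R/\Lambda)$.

H\"older's inequality gives $|\Z_\Gamma^\top\dd_\Gamma|\le\|\Z_\Gamma\|_4\|\dd_\Gamma\|_1^{1/2}$. Separating the $s_0$ largest entries of $\Z$ gives $|\Z_{\Gamma^c}^\top\dd_{\Gamma^c}|\le T+Ts_0^{-1/2}\|\dd_{\Gamma^c}\|_1$. Moreover $|\bs r^\top\dd|\le\Ot(\eta^{1/4})(\|\dd_{\Gamma^c}\|_1+\sqrt s)$. By \eqref{bad} and \eqref{cert}, $\|\dd_{\Gamma^c}\|_1\le(\Z+\bs r)^\top\dd$. Since $y_0<1$, we conclude that for a constant $C_1$,
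\begin{equation}\label{cone}
\|\dd_{\Gamma^c}\|_1\le\sqrt{s/\Lambda}\,\Big(C_1\big(\|\dd_\Gamma\|_1/\sqrt s\big)^{1/2}+o(1)\Big).
\end{equation}

\step{Step 3. Rounding $\dd$:}
Let $\gamma,\delta\in(0,1]$ be constants, and suppose $\|\dd_\Gamma\|_1\le R_1:=\gamma\sqrt s$. By \eqref{cone}, $\|\dd_{\Gamma^c}\|_1\le R_2:=2C_1\sqrt{\gamma s/\Lambda}$. Round the entries of $\dd$, independently and without bias, to neighboring multiples of $\delta^2/R_1$ on $\Gamma$ and of $\delta^2/R_2$ off $\Gamma$. Call the result $\dd'$.

We have $\E|d'_j|=|d_j|$ and $\sum_j\operatorname{Var}d'_j\le2\delta^2$. Also $\max_j\av{\phi_j^2}_P\le2$ w.o.p., and then $\av{((\dd-\dd')^\top\bphi)^2}_P$ has mean at most $4\delta^2$ over the rounding. By four uses of Markov's inequality, some rounding satisfies
\begin{equation}\label{round}
\|\dd-\dd'\|_2\le5\delta,\quad \av{|(\dd-\dd')^\top\bphi|}_P\le5\delta,\quad \|\dd'_\Gamma\|_1\le5R_1,\quad \|\dd'_{\Gamma^c}\|_1\le5R_2 .
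\end{equation}
Let $\mathcal N(\gamma,\delta)$ be the deterministic set of grid vectors obeying the last two bounds. Counting integer vectors of $\ell_1$ norm at most $n_i=5R_i^2/\delta^2$ gives
\[
\log|\mathcal N(\gamma,\delta)|\le n_1\log(e+2es/n_1)+n_2\log(2N+1)\le C(\gamma,\delta)\,s ,
\]
where $C(\gamma,\delta)\to0$ as $\gamma\to0$ with $\delta$ fixed.

\step{Step 4. A test that excludes null vectors:}
By (F1) and Taylor's formula, there is an absolute $c_0\in(0,1]$ such that
\[
|\E e^{\ii\ba^\top\bphi(x)}|\le q:=1-c_0^2/4\qquad\text{whenever }\|\ba\|_2=c_0 .
\]
Put $\vartheta=(1-q)\alpha_\chi/10$. Since $\|\w\|_\infty\to0$, the indices can be partitioned into $M_0$ sets $I_r$ with $\|\w_{I_r}\|_2^2\le2/M_0$. Let $\chi_r=\chi(U-\w_{I_r}^\top\bphi_{I_r})$. Apply Lemma \ref{lemconc}(i) to $\av{|\w_{I_r}^\top\bphi_{I_r}|}$, whose mean is at most $2/\sqrt{M_0}$. For a large constant $M_0$, we get $\av{|\chi_r-\chi(U)|}\le\vartheta$ for all $r$, w.o.p.

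Fix $\ba\in\R^N$ and $I\subseteq I_r$ with $\|\ba_I\|_2=c_0$. Say that $(\ba,I)$ \emph{passes} if
\[
|\av{\chi_re^{\ii\ba^\top\bphi}}|\le q\av{\chi_r}+\vartheta\qquad\text{and}\qquad |\av{\chi(U)e^{\ii\ba^\top\bphi}}_P-\av{\chi(U)e^{\ii\ba^\top\bphi}}|\le\vartheta .
\]
The second condition fails with probability at most $4e^{-cP}$, by Hoeffding's inequality. For the first, condition on $\phi_j$ for $j\notin I$. This fixes $\chi_r$, and the conditional mean of $\av{\chi_re^{\ii\ba^\top\bphi}}$ has modulus at most $q\av{\chi_r}$. Lemma \ref{lemconc}, applied to the real and imaginary parts, gives two bounds.
\begin{itemize}
\item[(P1)] By part (i), the pair fails with probability at most $e^{-c_4s}$, where $c_4>0$ does not depend on $(\ba,I)$.
\item[(P2)] If $\|\ba_I\|_\infty=O(s^{-1/2})$, use part (ii) with $\lambda$ a large constant multiple of $\pm\sqrt s$. For every fixed $M$ and large $N$, the pair fails with probability at most $e^{-Ms}$.
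\end{itemize}

A passing pair satisfies
\[
|\av{\chi(U)e^{\ii\ba^\top\bphi}}_P|\le q\av{\chi(U)}+4\vartheta\le\av{\chi(U)}_P-5\vartheta .
\]
By \eqref{bad}, however, $\dd^\top\bphi(x_p)$ equals the constant $-\kappa\sum_jd_j$ whenever $\chi(U(x_p))>0$. For $\ba=c_0\dd'/\|\dd'_I\|_2$, \eqref{round} then shows that the left side is at least $\av{\chi(U)}_P-5\delta/\|\dd'_I\|_2$. Therefore
\begin{equation}\label{nopass}
\big(c_0\dd'/\|\dd'_I\|_2,\ I\big)\ \text{ cannot pass if }\ \|\dd'_I\|_2>\delta/\vartheta .
\end{equation}

\step{Step 5. The union bounds:}
Take $\delta=\vartheta/(4\sqrt{M_0})$, and choose $\gamma$ so that $C(\gamma,\delta)\le c_4/2$. By (P1), w.o.p.\ the pair in \eqref{nopass} passes for every $\dd'\in\mathcal N(\gamma,\delta)$ and every $I=I_r$ with $\dd'_I\ne\bs0$. Suppose $\|\dd_\Gamma\|_1\le\gamma\sqrt s$. The rounding of $\dd$ has norm at least $1/2$, so $\|\dd'_{I_r}\|_2\ge1/(2\sqrt{M_0})>\delta/\vartheta$ for some $r$. This contradicts \eqref{nopass}.

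It remains to treat $\|\dd_\Gamma\|_1>\gamma\sqrt s$. Take $\delta'=\vartheta\gamma/(8\sqrt{M_0})$. Consider all $\dd'\in\mathcal N(1,\delta')$ and all $r$ for which
\begin{equation}\label{flat}
I=\{j\in I_r:|d'_j|\le3/(\gamma\sqrt s)\}\quad\text{satisfies}\quad\|\dd'_I\|_2\ge\gamma/(4\sqrt{M_0}).
\end{equation}
There are $e^{O(s)}$ such choices, and (P2) applies to each. All of the corresponding pairs pass w.o.p.

The entries of $\dd_\Gamma$ larger than $2/(\gamma\sqrt s)$ in magnitude have $\ell_1$ norm at most $\gamma\sqrt s/2$. The remaining entries thus have $\ell_1$ norm at least $\gamma\sqrt s/2$, and Euclidean norm at least $\gamma/2$. Round $\dd$ with parameters $(1,\delta')$. Each of these entries moves by at most $s^{-1/2}$, and together they move by at most $5\delta'\le\gamma/4$. Hence \eqref{flat} holds for some $r$, which contradicts \eqref{nopass} with $\delta'$ in place of $\delta$.

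So w.o.p.\ no unit vector satisfies \eqref{bad}. Adding the probabilities $N^{-D-1}$ and $N^{-D-9}$ from Section \ref{secprop} proves (a).\qed

\subsubsection{Proof of Part (b)}

Now let $\chi$ be the indicator of $[-b,\infty)$ in \eqref{defu}, and put $f=\chi(U)(V-t)$. Hoeffding's inequality gives $\max_x|V|\le\Lambda^2$ w.o.p. Bound $\chi$ above by smooth steps of arbitrarily small fixed width, and cut off $V$ beyond $\Lambda^2$. Lemma \ref{lemgauss} and \eqref{gaussid} then give $\av{f^2}\le\alpha\tau+o(1)$ with probability $1-o(1)$. Fix $\bphi_\Gamma$ with these two properties. This fixes $f$.

Let $Q\subset\R^P$ be the convex hull of the vectors $(\phi_j)_\cP$, $j\notin\Gamma$. We show that with probability $1-o(1)$,
\begin{equation}\label{hull}
\pm\frac{1+\epsilon/16}{\tau\sqrt s}\,f_\cP\in Q ,
\end{equation}
and that this excludes every dual certificate. Below, $\E_\phi$ averages over fresh independent neurons $\phi,\phi'$, and $\E_x$ averages over the samples.

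\step{Step 1. $Q$ contains a ball:}
Fix distinct samples satisfying (F4). By (F1), (F3) and Theorem \ref{thprop}, the covariance of $\phi_\cP$ is the sum of a positive semidefinite matrix, the matrix $(1-\rho)\bs I$, and an error of norm $o(1)+P\,\Ot(\eta/s)=o(1)$. It is therefore at least $\bs I/4$.

For a unit vector $\bxi$, (F4) now gives $1/4\le B\,\E_\phi|\bxi^\top\phi_\cP|+o(1)$. As $\phi$ is centered, $\E_\phi(\bxi^\top\phi_\cP)^+\ge1/(10B)$. Replace $\E_\phi$ by the average over $j\notin\Gamma$. By symmetrization and contraction, the supremum of the error over unit $\bxi$ has mean $O(\sqrt{P/N})=o(1/B)$. With probability $1-o(1)$, the support function of $Q$ is thus at least $1/(20B)$ on the unit sphere. So $Q$ contains the ball of that radius about the origin.

\step{Step 2. Reweighting the neurons:}
Let $\lambda$ be either of $\pm(1+\epsilon/8)/(\tau\sqrt s)$. The choice of $P$ gives
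\begin{equation}\label{cost}
\tfrac12P\lambda^2\av{f^2}\le(1-\epsilon/2)\log(N/s).
\end{equation}
For a fresh neuron $\phi$, define
\[
\zeta=f\phi-\av{f\phi},\qquad \Pi=\prod_{p=1}^P\big(1+\lambda\zeta(x_p)\big),\qquad \psi=(1+\lambda\zeta)(\phi-\lambda f).
\]
Since $\lambda\zeta=\Ot(s^{-1/2})$ and $\av\zeta=0$, we have $\Pi>0$ and $\E_x\Pi=1$. Let primes refer to $\phi'$, and put $S=1+\lambda^2\av{\zeta\zeta'}$. Independence of the samples gives the identities
\begin{equation}\label{second}
\E_x(\E_\phi\Pi-1)^2=\E_\phi S^P-1,\qquad \E_x\big\|\E_\phi[\Pi(\phi-\lambda f)_\cP]\big\|_2^2=P\,\E_\phi\big[S^{P-1}\av{\psi\psi'}\big].
\end{equation}

Given $\phi'$, the variable $\av{\zeta\zeta'}=\av{\phi f\zeta'}$ is centered and has $\psi_2$ norm $\Ot(s^{-1/2})$, by (F2). We have $P\lambda^2=O(\Lambda)$, and $|S^i-1|\le e^{P|S-1|}-1$ for $i\le P$. So $S^P-1$ and $S^{P-1}-1$ have $L^2$ norm $\Ot(s^{-1/2})$.

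Next, (F1) and (F2) give
\[
\E_\phi\psi(x)=\lambda f(x)\big(\E_\phi\phi(x)^2-1\big)-\lambda\E_\phi[\av{f\phi}\phi(x)]=\Ot(1/s),
\]
so $\E_\phi\av{\psi\psi'}=\Ot(s^{-2})$. Since $\psi-\phi=\Ot(s^{-1/2})$ pointwise,
\[
\av{\psi\psi'}=\av{\phi\psi'}+\av{(\psi-\phi)\phi'}+\Ot(1/s).
\]
For any fixed function $h$ we have $\E_\phi\av{\phi h}^2\le\|K\|\av{h^2}$. By Theorem \ref{thprop}, $\av{\psi\psi'}$ therefore has $L^2$ norm $\Ot(\sqrt{\eta/s})$. Write $S^{P-1}=1+(S^{P-1}-1)$ and use Cauchy--Schwarz. Both quantities in \eqref{second} are then $\Ot(\sqrt\eta)$. As $\|\lambda f_\cP\|_2=\Ot(1)$, Markov's inequality gives, with probability $1-o(1)$ over the samples,
\begin{equation}\label{tilt}
\E_\phi\Pi=1+\Ot(\eta^{1/4}),\qquad \big\|\E_\phi[\Pi\phi_\cP]-\lambda f_\cP\big\|_2=\Ot(\eta^{1/4}).
\end{equation}

\step{Step 3. Passing to the available neurons:}
Let $\gamma=\epsilon/8$. Taylor's formula gives
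\[
\E_x\Pi^{1+\gamma}=\av{(1+\lambda\zeta)^{1+\gamma}}^P\le\exp\big(\tfrac12\gamma(1+\gamma)P\lambda^2\av{f^2\phi^2}+o(1)\big).
\]
By (F1) and (F2), $\av{f^2\phi^2}-\av{f^2}$ has $\psi_2$ norm $\Ot(s^{-1/2})$. With \eqref{cost}, this yields
\[
\E_\phi\E_x\Pi^{1+\gamma}\le C(N/s)^{\gamma(1-3\epsilon/8)} .
\]
Put $M=(N/s)^{1-\epsilon/4}$ and $\bar\Pi=\Pi\,1\{\Pi\le M\}$, so that $\Pi-\bar\Pi\le M^{-\gamma}\Pi^{1+\gamma}$. With probability $1-o(1)$ over the samples, $\E_\phi(\Pi-\bar\Pi)\le N^{-c}$ and $\E_\phi\Pi^{1+\gamma}\le N$. For every unit $\bxi$, (F4) and H\"older's inequality then give
\[
\E_\phi\big[(\Pi-\bar\Pi)|\bxi^\top\phi_\cP|\big]\le BN^{-c}+N^{-1}.
\]
Hence \eqref{tilt} also holds for $\bar\Pi$.

Now replace $\E_\phi\bar\Pi$ and $\E_\phi[\bar\Pi\phi_\cP]$ by the corresponding averages over $j\notin\Gamma$. The mean square errors are at most $2MP\Lambda^2/(N-s)=\Ot((s/N)^{\epsilon/4})$. The ratio of the two averages lies in $Q$. With probability $1-o(1)$, therefore, $\lambda f_\cP+\bs r\in Q$ for some $\bs r$ with $\|\bs r\|_2=\Ot(\eta^{1/4})$. By Step 1 and convexity, $\lambda f_\cP/(1+20B\|\bs r\|_2)\in Q$. Since $B\|\bs r\|_2=o(1)$ and $\bs0\in Q$, this proves \eqref{hull}.

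\step{Step 4. No certificate exists:}
Suppose $\w$ minimizes \eqref{prog}. By linear programming duality there is a vector $\bxi$, vanishing where $U(x_p)<-b$, with $(\A^\top\bxi)_\Gamma=\bsig_\Gamma$ and $\|\A^\top\bxi\|_\infty\le1$. Put $\beta=\kappa\sum_p\xi_p$. Then $|\bxi^\top\bs z+\beta|\le1$ for all $\bs z\in Q$. By \eqref{hull}, $|\beta|\le1$ and
\begin{equation}\label{upper}
\bxi^\top f_\cP\le\frac{(1-|\beta|)\tau\sqrt s}{1+\epsilon/16}.
\end{equation}
On the support of $\bxi$ we have $f=V-t$. Also $\operatorname{sign}(\bs u)=\bsig$ and $\|\bs u\|_1=\tau\sqrt s$. Thus
\[
\bxi^\top f_\cP=\sum_{j\in\Gamma}u_j(\sigma_j-\beta)-\frac{t\beta}\kappa=(1-|\beta|)\tau\sqrt s+2|\beta|\sum_{j:\,\beta\sigma_j<0}|u_j|-\frac{t\beta}\kappa .
\]
The entries of $\w$ of either sign have $\ell_1$ norm at least $(\|\w\|_1-D/\kappa)/2$, which tends to infinity. Since $|u_j|\ge c\nu|w_j|$ and $|t|\le C\nu$, for large $N$ we obtain
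\[
\bxi^\top f_\cP\ge(1-|\beta|)\tau\sqrt s+|\beta|\nu .
\]
This contradicts \eqref{upper} for every $|\beta|\le1$, and proves (b).\qed

\subsubsection{Proof of Lemma \ref{lemconc}}

Reveal $\phi_1,\ldots,\phi_N$ in order. The $j$-th martingale difference of $Y$ is $\av{f_x(\phi_j(x))}$ minus its conditional mean. Here $f_x$ is obtained from $H_x$ by fixing the earlier variables and averaging over the later ones. Call this difference $\Delta_j$. Each $f_x$ is $L_j$-Lipschitz, so (F2) bounds the conditional $\psi_2$ norm of $\Delta_j$ by $CL_j/\sqrt s$. Multiplying conditional moment generating functions proves (i).

For (ii), write $f_x(y)=f_x(0)+f_x'(0)y+R_x(y)$. Then $|f_x'(0)|\le C|\ba_j|$, and $R_x$ is $C\Lambda|\ba_j|^2$-Lipschitz. The linear part contributes variance at most $C\|K\||\ba_j|^2$. By (F2), the remainder contributes at most $C\Lambda^2|\ba_j|^4/s$. For $\ba_j\ne\bs0$, the variable $X=\sqrt s\Delta_j/|\ba_j|$ is therefore conditionally centered, with $\psi_2$ norm at most $C$ and variance $\Ot(\eta)$. For $|y|\le M$, Cauchy--Schwarz gives, conditionally,
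\[
\E e^{yX}\le1+\tfrac{y^2}2(\E X^2)^{1/2}\big(\E X^2e^{2M|X|}\big)^{1/2}\le\exp\big(y^2\Ot(\sqrt\eta)\big).
\]
Take $y=\lambda|\ba_j|$ and multiply over $j$.\qed

\subsubsection{Proof of Lemma \ref{lemgauss}}

Fix $j$, and for $|y|\le\Lambda$ put $p_x(y)=\E F(y\ba_j+\sum_{i\ne j}\phi_i(x)\ba_i)-\bar F$. Replace the $\phi_i(x)$ by the $g_i$ one at a time, as in Lindeberg's argument. By (F1) and Taylor's formula, the total error is $\Ot(s^{-1/2}\sum_i|\ba_i|^2+\sum_i|\ba_i|^3)=\Ot(\eta)$. Replacing $y$ by $g_j$ also costs $\Ot(\eta)$. The same argument applies to $\nabla F$. With Gaussian integration by parts, we get
\begin{equation}\label{lind}
p_x(y)=\Ot(\eta),\qquad p_x'(y)=\E[F(\bs\gamma)g_j]+\Ot(\eta|\ba_j|).
\end{equation}
So $\av f$ and $\av{f\phi_j^2}$ have mean $\bar F+\Ot(\eta)$. By Lemma \ref{lemconc}(i), they are within $\Ot(s^{-1/2})$ of their means w.o.p.

For the last claim, condition on $\phi_j$. Apply Lemma \ref{lemconc}(ii) with $\lambda=\pm\eta^{-1/4}$, after dividing the function by a power of $\Lambda$. This shows that w.o.p.
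\[
\av{(f-\bar F)\phi_j}=\av{p_x(\phi_j(x))\phi_j(x)}+\Ot(\eta^{1/4}s^{-1/2}).
\]
By \eqref{lind}, the map $y\mapsto yp_x(y)$ is $\Ot(\eta)$-Lipschitz. By (F2), the average on the right is thus within $\Ot(\eta s^{-1/2})$ of its mean w.o.p. Since $\E\phi_j(x)=0$, we may subtract $p_x(0)$ when computing that mean. Then \eqref{lind} and (F1) show that it equals $\E[F(\bs\gamma)g_j]+\Ot(\eta|\ba_j|)$.\qed

\subsection{Proof of Corollary \ref{cornet}}

Consider one column $\w=\sum_{i\le s}\omega_i\bs e_{J_i}$. By spherical concentration, w.o.p.\ $\|\bs\omega\|_\infty\le\Lambda/\sqrt s$ and $\|\bs\omega\|_1=(1+o(1))\sqrt{2s/\pi}$. Each draw repeats an earlier one with conditional probability at most $s/N$. So w.o.p.\ at most $C(s^2/N+\Lambda^2)$ draws are involved in repetitions. As in the proof of Proposition \ref{propneuron}, all multiplicities are bounded by a constant except with probability $N^{-2D-3}$. On these events,
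\[
\|\w\|_0=(1-o(1))s,\quad \|\w\|_2=1+o(1),\quad \|\w\|_1^2=(2/\pi+o(1))s,\quad \|\w\|_\infty=o(\eta).
\]
The entries sum to zero, so $b=0$, $\alpha=1/2$ and $v=1-2/\pi$. For $\w/\|\w\|_2$, formula \eqref{threshold} gives $P_*=(1+o(1))P_{\rm net}$.

Each column is independent of the input to its layer. Condition on the column, and apply Theorem \ref{thfirst} in the first layer. In the other layers apply Theorem \ref{thmain}(a), with $\epsilon/2$ and $2D+3$ in place of $\epsilon$ and $D$. A union bound over the at most $N^{D+1}$ columns proves the first claim. The second follows from Theorem \ref{thmain}(b), applied to one column of $\W_2$.\qed

\end{document}
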